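\documentclass[a4paper,11pt]{article}

\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\kdiag}{\kappa_{\mathrm{diag}}}

\title{A Short Proof of the Height Bound for Arc-Weight Heterogeneity in Directed Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Laplacian of a directed network is diagonalizable, master stability analysis can treat one perturbation mode at a time. Arokiadoss and Arunkumar proved that, for a directed acyclic network whose longest path has $h$ arcs, this can be arranged with at most $h$ distinct positive arc weights, and that a rooted outward tree needs exactly $h$. We give shorter proofs of both statements, using only the definition of an eigenvector basis. For the upper bound, we delete the last vertices of the longest paths and restore them with one common incoming weight. Every eigenvector then extends by one division at each restored vertex. For the lower bound on trees, we read the eigenvector equation backward along a longest path. Neither proof compares algebraic and geometric multiplicities. We also include a self-contained version of the argument that every finite loopless digraph has positive diagonalizing weights.
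\end{abstract}

\paragraph{Highlights}
\begin{itemize}
\item The height bound for acyclic digraphs follows from one induction.
\item Exactness for outward trees follows from one recurrence.
\item Repeated eigenvalues need no separate treatment in either proof.
\end{itemize}

\section{Introduction}

The master stability function of Pecora and Carroll \cite{PC} reduces the linear stability of a synchronized network to a family of small systems indexed by Laplacian eigenvalues. These systems are independent when the Laplacian is diagonalizable. Otherwise some of them remain coupled, a case treated by Nishikawa and Motter \cite{NM}.

Diagonalizability can be obtained by reweighting the existing arcs. Poignard, Pereira, and Pade \cite{PPP} showed that generic weights even give a simple spectrum when one vertex reaches all the others. Arokiadoss and Arunkumar \cite{AA} introduced the least number $\kdiag(G)$ of distinct positive weights that make the indegree Laplacian of $G$ diagonalizable. Their main result is that
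\[
\kdiag(G)\le h(G)
\]
for every directed acyclic graph (DAG) of height $h(G)$, with equality for rooted outward trees.

Their proof puts the Laplacian in triangular form, sorts the vertices into levels, and separates the eigenvalues of different levels with geometrically growing weights. It then deals with repeated eigenvalues by a semisimplicity lemma, proved by tracking free variables along directed paths. That lemma is closely related to the index theorem for block triangular matrices of Hershkowitz, Rothblum, and Schneider \cite{HRS}. A second propagation argument shows that repeating a weight along a path of an outward tree makes an eigenvalue defective. The substance of both arguments is the control of multiplicities, which suggests a question.
\begin{quote}
Can the bound and its exactness be read directly from the eigenvector equation?
\end{quote}

We show that they can. Solving the equation for the coordinate at a sink gives the upper bound (Theorem~\ref{thm:dag}). Solving it for the coordinate at the parent of a tree vertex gives the lower bound (Theorem~\ref{thm:tree}). The triangular form, the lemma on levels, the geometric separation estimate, and the semisimplicity lemma are all unnecessary, and no outside theorem takes their place.

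The statements are those of \cite{AA}, and our induction arrives at the same partition of the arcs by levels. The two techniques are familiar in matrix theory. Extension of eigenvectors is one way to diagonalize a block triangular matrix whose diagonal blocks are diagonalizable with disjoint spectra (compare \cite{HJ}). Backward recurrence is the usual reason that an unreduced Hessenberg matrix has one-dimensional eigenspaces (compare \cite{GVL}). The contribution here is to reduce the result of \cite{AA} to these two steps, each of which we carry out in full.

\section{Weighted Laplacians and the eigenvector equation}
\label{sec:setup}

Throughout, $G=(V,E)$ is a finite loopless digraph with $n\ge1$ vertices. Paths are directed, and the length of a path is its number of arcs. Every vertex reaches itself by a path of length zero. We write $d^-(v)$ for the number of arcs entering $v$ and $e_v$ for the coordinate vector of $v$ in $\C^V$.

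Given arc weights $w_{uv}$, the indegree Laplacian $L$ acts on $\C^V$ by $(Lx)_v=\sum_{u\to v}w_{uv}(x_v-x_u)$. Thus $Lx=\lambda x$ means
\begin{equation}
\sum_{u:\,u\to v}w_{uv}(x_v-x_u)=\lambda x_v
\qquad\text{for every }v\in V.
\label{eq:eig}
\end{equation}
The matrix $L$ is \emph{diagonalizable} if its eigenvectors span $\C^V$.

\section{The existence baseline for general digraphs}
\label{sec:existence}

As a preliminary, \cite{AA} shows that weakly connected digraphs have positive diagonalizing weights. We include a proof for completeness. It needs no connectivity hypothesis, and Sections~\ref{sec:dag} and~\ref{sec:trees} do not depend on it.

\begin{theorem}[Existence of diagonalizing weights]
\label{thm:existence}
The arcs of any finite loopless digraph can be given positive weights so that $L$ is diagonalizable.
\end{theorem}

\begin{proof}
Let $R$ be a smallest set of vertices from which every vertex can be reached, and put $r=|R|$. For $\rho\in R$, let $A_\rho$ be the set of vertices that reach $\rho$. These sets are disjoint, since a vertex reaching two members of $R$ could replace both. No arc enters $A_\rho$ from outside. Hence the $|A_\rho|$ rows of $L$ indexed by $A_\rho$ lie in the $(|A_\rho|-1)$-dimensional space of zero-sum vectors supported on $A_\rho$. For any weights, therefore, $\operatorname{rank}L\le n-r$.

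For each $v\notin R$, select the last arc of a shortest path from $R$ to $v$. Give the selected arcs the weights $1,\ldots,n-r$, and all other arcs the weight $\varepsilon$. At $\varepsilon=0$, ordering the vertices by distance from $R$ makes $L$ triangular, with $1,\ldots,n-r$ among its diagonal entries. By continuity of eigenvalues, $L$ still has $n-r$ distinct nonzero eigenvalues for small $\varepsilon>0$. One eigenvector for each, together with $r$ independent vectors of $\ker L$, gives a basis.
\end{proof}

\begin{remark}[Relation to earlier constructions]
Weighting a spanning subgraph first and then adding small weights is the method of \cite{PPP,AA}. The rank count is the easy half of the known description of the Laplacian kernel \cite{AC,CV}. It replaces the appeal in \cite{AA} to semisimplicity of the zero eigenvalue.
\end{remark}

\section{Arc-weight heterogeneity and height}

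\begin{definition}[Heterogeneity and height \cite{AA}]
Among all positive weightings of $G$ with diagonalizable Laplacian, the least number of distinct weights is denoted by $\kdiag(G)$. It is zero when $G$ has no arcs. The \emph{height} $h(G)$ of a DAG is the greatest length of a path in $G$.
\end{definition}

The height is defined in \cite{AA} using paths that start at a source. The two definitions agree because a longest path in a DAG must start at a source.

\section{Directed acyclic graphs and extension of eigenvectors}
\label{sec:dag}

\begin{theorem}[Height bound]
\label{thm:dag}
Every DAG $G$ satisfies
\[
\boxed{\kdiag(G)\le h(G).}
\]
\end{theorem}

\begin{proof}
We use induction on $h=h(G)$. If $h=0$, there are no arcs and $L=0$.

Let $h\ge1$, and let $S$ be the set of last vertices of paths of length $h$. Each $s\in S$ has $d^-(s)\ge1$ and has no outgoing arc, since such an arc would extend a longest path. The DAG $G-S$ has no path of length $h$. By induction, it can be weighted with at most $h-1$ positive values so that its Laplacian $L'$ has a basis of eigenvectors. Give all arcs entering $S$ one weight $c>0$, larger than the modulus of every eigenvalue of $L'$.

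Write $x'$ for the restriction of $x\in\C^V$ to $V\setminus S$. Since no arc starts in $S$, equation~\eqref{eq:eig} becomes
\begin{equation}
L'x'=\lambda x',
\qquad
\bigl(c\,d^-(s)-\lambda\bigr)x_s=c\sum_{u:\,u\to s}x'_u
\quad(s\in S).
\label{eq:extend}
\end{equation}
If $\lambda$ is an eigenvalue of $L'$, the coefficient of $x_s$ is nonzero. So every vector in the eigenbasis of $L'$ extends to an eigenvector of $L$. Also, $Le_s=c\,d^-(s)e_s$ for each $s\in S$. The extended vectors and the vectors $e_s$ together span $\C^V$, and at most $h$ weights have been used.
\end{proof}

\begin{remark}[Choice of weights]
\label{rem:weights}
Fix $M>\max_v d^-(v)$. We may take $c=M^j$ at height $j$, because the eigenvalues produced at earlier steps lie between $0$ and $M^{j-1}\max_v d^-(v)<M^j$. This recovers the explicit weighting of \cite{AA}.

More generally, the proof needs only that $c\ne\lambda/d^-(s)$ for every eigenvalue $\lambda$ of $L'$ and every $s\in S$. This excludes at most $|S|(n-|S|)\le n^2/4$ values at each step. The weights can therefore be drawn from any prescribed set of more than $n^2/4$ positive numbers.
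\end{remark}

\section{Exactness for rooted outward trees}
\label{sec:trees}

In a rooted outward tree, all arcs point away from the root. No arc enters the root, and exactly one arc enters each other vertex.

\begin{theorem}[Outward-tree formula]
\label{thm:tree}
Every rooted outward tree $T$ satisfies
\[
\boxed{\kdiag(T)=h(T).}
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:dag} gives the upper bound. For the lower bound, fix positive diagonalizing weights and a path $v_0\to\cdots\to v_h$ from the root, where $h=h(T)$. Let $w_1,\ldots,w_h$ be the weights of its arcs, in order. If $Lx=\lambda x$ and $x_i=x_{v_i}$, then \eqref{eq:eig} gives
\begin{equation}
\lambda x_0=0,
\qquad
x_{i-1}=\Bigl(1-\frac{\lambda}{w_i}\Bigr)x_i
\quad(1\le i\le h).
\label{eq:back}
\end{equation}
For fixed $\lambda$, the coordinate $x_h$ thus determines $(x_0,\ldots,x_h)$, and $\lambda x_h\prod_{i=1}^h(1-\lambda/w_i)=0$. So the restriction of the $\lambda$-eigenspace to the path has dimension at most one, and it is zero unless $\lambda\in\{0,w_1,\ldots,w_h\}$. Since the eigenspaces span $\C^V$, their restrictions span $\C^{h+1}$. Hence $\{0,w_1,\ldots,w_h\}$ has $h+1$ elements, and the $h$ weights are distinct.
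\end{proof}

\begin{example}[Star and path]
For $n\ge2$, the outward star on $n$ vertices has height $1$ and the directed path has height $n-1$. Theorem~\ref{thm:tree} gives the benchmark values $1$ and $n-1$ found in \cite{AA}. For the star, the induction has a single step. It produces the eigenbasis consisting of the all-ones vector and the coordinate vectors of the leaves.
\end{example}

\section{Scope and remaining questions}

We have given complete proofs of the three theorems of \cite{AA}:
\begin{enumerate}
\item[(i)] positive diagonalizing weights exist for every finite loopless digraph, and in particular for every weakly connected one;
\item[(ii)] $\kdiag(G)\le h(G)$ for every DAG;
\item[(iii)] $\kdiag(T)=h(T)$ for every rooted outward tree.
\end{enumerate}

The recurrence \eqref{eq:back} requires each of $v_1,\ldots,v_h$ to have a single incoming arc, so it does not determine $\kdiag$ for a general DAG. We do not settle the questions in \cite{AA} about systematically lowering the height bound or about the complexity of computing $\kdiag$. As in that paper, the results concern the decoupling of modes. Stability of synchronization depends also on where the eigenvalues lie.

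\section{Conclusion}

The height bound for DAGs and its exactness for outward trees come from the same equation, solved in opposite directions. In the forward direction, one new weight suffices to extend an eigenbasis across a whole layer of sinks. In the backward direction, each eigenvalue supplies at most one dimension along a path from the root of an outward tree, so each arc of that path needs its own weight.

\end{document}
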